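# WHAT PRECONDITIONING CAN ACHIEVE FOR CONVEX HOMOGENEOUS EIGENVALUE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sobolev constants, operator norms and robust principal components are computed by minimizing a quotient $(x,Ax)/N(x)^2$, where $A$ is symmetric positive definite and $N$ is convex and positively homogeneous. We compare the cost of this nonlinear eigenvalue problem with that of linear systems in $A$. The spectral gap enters through a lower bound for the residual, modelled on Temple's inequality. The solvers admitted are all subspace methods built from $A$, the nonlinearity and preconditioners for $A$.

For variable preconditioners of prescribed quality, and sufficiently large dimension, the optimal worst-case error after $n$ steps is determined exactly. It is given by an Abel integral and is attained by preconditioned steepest descent. For a fixed preconditioner with spectrum in any prescribed compact set, and a relative gap $q\le 1/2$, the worst-case cost of an error reduction by $\eta$ is that of $q^{-1}\log(1/\eta)$ error halvings by the conjugate gradient method, up to rounding and a factor 5. The lower bounds come from a construction which turns the error history of a Galerkin method for a linear system into an eigenvalue problem.

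## 1. INTRODUCTION

A finite element discretization of the Lane–Emden problem $-\nabla^2 u=\lambda\|u\|_{L^p}^{2-p}|u|^{p-2}u$ has the form

$$Ax=\lambda M(x),\qquad M(x)=N(x)z(x),\quad z(x)\in\partial N(x). \tag{1.1}$$

Here $A\in\mathbf R^{m\times m}$ is the symmetric positive definite stiffness matrix, and $N(x)$ is the $L^p$ norm of the function with coefficients $x$. We admit any convex, positively homogeneous $N:\mathbf R^m\to[0,\infty[$, together with a selection $z$ of its subgradients. Problems of this kind also arise for matrix norms and in data analysis [3, 7, 8]. The linear problem is the case of a quadratic $N^2$. The smallest eigenvalue is the minimum of the Rayleigh quotient

$$\lambda(x)=\frac{(x,Ax)}{N(x)^2}\in\ ]0,\infty].$$

For large $m$ one replaces $A^{-1}$ by a symmetric positive definite preconditioner $B^{-1}$ with

$$\|I-B^{-1}A\|_A\le\gamma<1 . \tag{1.2}$$

The basic iteration is

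$$x'=x-\omega d,\qquad d=B^{-1}r,\qquad r=Ax-\lambda(x)M(x). \tag{1.3}$$

For $\omega=1$ this is preconditioned inverse iteration (PINVIT). Minimizing $\lambda$ over $\operatorname{span}\{x,d\}$ gives preconditioned steepest descent (PSD).

For linear problems Neymeyr [15, 16, 17] derived sharp estimates for both methods from the fact that the possible PINVIT iterates fill a ball. He concluded that eigenvalue problems can be solved about as efficiently as boundary value problems. Our task is to find out how much of this conclusion survives for (1.1), and to do so for the best possible solver.

We need a substitute for the spectral gap. Fix $0<\lambda_*<\lambda_0$ and measure the error by

$$\Delta(x)=\frac12\Big(\frac1{\lambda_*}-\frac1{\lambda(x)}\Big),\qquad \Delta_0=\frac12\Big(\frac1{\lambda_*}-\frac1{\lambda_0}\Big).$$

A *profile* is a positive $C^1$ function $\psi$ on $]0,\Delta_0]$ with $\psi(0+)=0$ and $\psi\psi'<1$. We assume that

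$$\|Ax-\lambda(x)N(x)z\|_{A^{-1}}\ \ge\ \sqrt{\lambda(x)}\,\|x\|_A\,\psi(\Delta(x)) \tag{R}$$

whenever $\lambda_*<\lambda(x)\le\lambda_0$ and $z\in\partial N(x)$. If the left-hand side never vanishes in this range, then by compactness (R) holds for a sufficiently small profile. So (R) only quantifies the absence of eigenvalues in $]\lambda_*,\lambda_0]$.

Two profiles are of particular interest. For a linear problem with consecutive eigenvalues $\lambda_*=\lambda_i$ and $\lambda_{i+1}>\lambda_0$, Temple's inequality is (R) with the *Temple profile*

$$\psi(s)^2=2s\,(1-\lambda/\lambda_{i+1}),\qquad 1/\lambda=1/\lambda_i-2s .$$

Here $\psi\psi'=1-\lambda^2/(\lambda_i\lambda_{i+1})<1$. Its simplified form is the *gap profile*

$$\psi(s)^2=2qs,\qquad 0<q<1 .$$

In the linear case one can take $q=1-\lambda_0/\lambda_{i+1}$, so $q$ plays the role of the relative gap.

In the spirit of Knyazev [10], a *preconditioned eigensolver* is any method whose $j$-th iterate lies in the space $Y_j$ defined by

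$$Y_0=\operatorname{span}\{x_0\},\qquad Y_j=Y_{j-1}+B_j^{-1}\operatorname{span}\{Av,\ M(v);\ v\in Y_{j-1}\}. \tag{1.4}$$

This class contains PINVIT, PSD, locally optimal conjugate gradients, Davidson's method with these preconditioners, Anderson acceleration and inner-outer iterations. Evaluations of $A$ and $M$ are free, and so is minimization over $Y_j$.

The central quantity is the function $\Phi_\gamma$ defined by the Abel integral

$$\int_{\Phi_\gamma(s)}^{s}\frac{dt}{\psi(t)\sqrt{2(s-t)}}=\arccos\gamma . \tag{1.5}$$

It converts an error reduction $\gamma$ for a linear system into an error reduction for the eigenvalue. Theorems 3.2 and 4.1 show that this conversion can always be achieved and cannot be improved. Under (R), and for $\lambda(x_0)\le\lambda_0$, the consequences are the following.

1. If the $B_j$ may vary subject to (1.2) and $m\ge n+2$, the optimal worst-case error after $n$ steps is exactly the $n$-fold iterate $\Phi_\gamma^n(\Delta_0)$. PSD attains it for every profile, without knowing the profile. For the gap profile, (1.3) with an explicit constant $\omega>1$ attains it too (Theorem 5.1).
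2. Take the gap profile and any given pair $A,B$. On a suitable problem, no eigensolver reduces $\Delta$ by a better factor than the $q$-th power of the factor by which conjugate gradients reduce the squared energy error of a linear system (Theorem 5.2).
3. Take the gap profile with $q\le1/2$, and a fixed $B$ such that $B^{-1}A$ has its spectrum in a compact set $\Sigma$. With unrestricted dimension, reducing $\Delta$ by $\eta$ takes of the order of $n_\Sigma\,q^{-1}\log(1/\eta)$ steps. Here $n_\Sigma$ is the number of conjugate gradient steps that halve the error (Theorem 5.3).

For a spectral interval of condition number $\kappa$, the last count is of order $\sqrt\kappa\,q^{-1}\log(1/\eta)$. Linear problems allow $\sqrt{\kappa/q}\,\log(1/\eta)$ near the eigenvector [19]. Thus acceleration with respect to the preconditioner survives the nonlinearity, while acceleration with respect to the gap does not.

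These are worst-case statements. The extremal functions $N$ are constructed for the purpose, and a particular problem may allow faster convergence. We do not determine the exact constant in the third result.

Condition (R) is an inequality of Łojasiewicz type, and the gap profile corresponds to Polyak's condition [18]. For smooth minimization with exact gradients, improved and partly sharp estimates for gradient descent are given in [1, 5]. Lower bounds up to constant factors, which exclude acceleration, are given in [13, 20]. These works do not treat the dependence on a preconditioner, which is our subject. Inexact steepest descent on strongly convex functions is analyzed sharply in [9].

We use several known ideas. They are Auchmuty's functional [2], the localization of suprema on a ball by Lagrange multipliers [15], the gradient flow argument of Knyazev and Neymeyr [12], and examples which reveal one direction per step [14]. The variable preconditioners in Section 5 adapt those of Knyazev and Lashuk [11] for linear systems.

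The paper is organized as follows. Section 2 sets up the geometry and shows that Neymeyr's estimate for PINVIT remains true for (1.1) under the Temple profile. Section 3 derives the upper bounds from a family of shrinking balls. Section 4 assembles the extremal problems from two-dimensional pieces. Section 5 contains the three results above.

## 2. THE GEOMETRY OF THE NONLINEAR PROBLEM

In all proofs we use an $A$-orthonormal basis. Hence $A=I$, and $\|\cdot\|_A$ is the Euclidean norm $|\cdot|$. Recall that $z\in\partial N(y)$ means $(z,y)=N(y)$ and $(z,\cdot)\le N$. For every profile, $2s-\psi(s)^2$ is positive and increasing.

### 2.1. An unconstrained functional.

Following [2], let

$$f(y)=\tfrac12|y|^2-N(y)+\frac1{2\lambda_*},\qquad \partial f(y)=y-\partial N(y).$$

The function $f-\frac12|\cdot|^2$ is concave. Therefore

$$f(y+v)\le f(y)+(g,v)+\tfrac12|v|^2\qquad\text{for } g\in\partial f(y). \tag{2.1}$$

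We call $x$ *scaled* if $N(x)=|x|^2>0$. Every $x$ with $N(x)>0$ has a scaled positive multiple.

**Lemma 2.1.** *For $y\neq0$ one has $\Delta(y)\le f(y)$. For scaled $y$ equality holds, and the residual belongs to $\partial f(y)$. Condition (R) is equivalent to*

$$|g|\ge\psi(f(y))\qquad\text{whenever } 0<f(y)\le\Delta_0,\ g\in\partial f(y). \tag{2.2}$$

*Proof.* Let $p=N(y)/|y|$, $z\in\partial N(y)$ and $\varrho=\big|z-py/|y|\big|$. Then

$$f(y)=\Delta(y)+\tfrac12(|y|-p)^2,\qquad |y-z|^2=\varrho^2+(|y|-p)^2,$$

and (R) reads $\varrho\ge\psi(\Delta(y))$. A scaled $y$ has $|y|=p$ and $\lambda(y)N(y)=1$. This proves the first assertions and shows that (2.2) implies (R).

Conversely, assume (R) and $0<f(y)\le\Delta_0$. Then $y\ne0$, since $f(0)>\Delta_0$. If $\Delta=\Delta(y)>0$, then

$$|y-z|^2\ge 2f(y)-\big(2\Delta-\psi(\Delta)^2\big)\ge\psi(f(y))^2 .$$

If $\Delta\le0$, then $|y-z|^2\ge2f(y)\ge\psi(f(y))^2$. □

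### 2.2. The function $\Phi_\gamma$.

For $s\in\,]0,\Delta_0]$ consider the initial value problem

$$Q'(\theta)=\psi\big(s-Q(\theta)^2/2\big),\qquad Q(0)=0 . \tag{2.3}$$

**Lemma 2.2.** *The solution exists on $[0,\pi/2]$ and satisfies $Q^2<2s$. On $]0,\pi/2]$ one has $Q''+Q>0$ and $(Q/\sin\theta)'>0$. Furthermore,*

$$\Phi_\gamma(s)=s-\tfrac12Q(\arccos\gamma)^2, \tag{2.4}$$

*and $\Phi_\gamma$ is nondecreasing in $s$.*

*Proof.* We have $Q''=-\psi\psi'Q>-Q$. Thus $w=Q'\sin\theta-Q\cos\theta$ increases strictly from $w(0)=0$, and $(Q/\sin\theta)'=w/\sin^2\theta>0$. Since $Q'\ge w$ and $\psi(0+)=0$, the level $s-Q^2/2$ cannot reach zero for $\theta\le\pi/2$. Separation of variables turns (2.3) into (1.5), which gives (2.4).

Let $Z=\partial_s(s-Q^2/2)=1-Q\,\partial_sQ$. From $(\partial_sQ)'=\psi'Z$ and $Q''/Q'=-\psi'Q$ we obtain

$$Z'=\Big(\frac{Q'}Q+\frac{Q''}{Q'}\Big)Z-\frac{Q'}Q,\qquad\text{that is,}\qquad \Big(\frac Z{QQ'}\Big)'=-\frac1{Q^2}.$$

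Because $Q\ge\psi(s)\sin\theta$, the function $Z/(QQ')-\cot\theta/\psi(s)^2$ is nondecreasing. It tends to zero as $\theta\to0$, since $Z=1+O(\theta^2)$ and $QQ'=\psi(s)^2\theta+O(\theta^3)$. Hence $Z\ge0$. □

For the gap profile $Q=\sqrt{2s}\,\sin(\sqrt q\,\theta)$, so that

$$\Phi_\gamma(s)=s\cos^2(\sqrt q\,\arccos\gamma). \tag{2.5}$$

For the Temple profile, the Rayleigh quotients $\lambda$ and $\lambda'$ belonging to $s$ and $\Phi_\gamma(s)$ are related by the elliptic integral

$$\int_{\lambda'}^{\lambda}\frac{\sqrt{\lambda\lambda_i\lambda_{i+1}}\ dt}{t\sqrt{(t-\lambda_i)(\lambda-t)(\lambda_{i+1}-t)}}=2\arccos\gamma . \tag{2.6}$$

### 2.3. The unrelaxed iteration.

The argument of [12] does not need linearity. It gives the following benchmark.

**Theorem 2.3.** *Assume (R) with the Temple profile, (1.2), and $\lambda_i<\lambda(x)\le\lambda_0$. Let $x'$ be given by (1.3) with $\omega=1$. Then $\lambda(x')$ does not exceed the sharp bound of [15, Theorem 5.1] for the linear problem in $\mathbf R^2$ with eigenvalues $\lambda_i,\lambda_{i+1}$.*

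*Proof.* Let $|x|=1$, $p=N(x)$, $z=z(x)$ and $\Psi(t)=\psi\big((1/\lambda_i-t^2)/2\big)$. By (R), the angle $\alpha$ between $x$ and $z$ satisfies $\tan\alpha\ge\Psi(p)/p$. The iterate lies in the ball with center $z/p$ and radius $\gamma|x-z/p|$. Hence its angle with $z$ is at most $\beta=\arcsin(\gamma\sin\alpha)$.

Let $P(t)$ be the minimum of $N$ over the unit vectors within the angle $t$ of $z$. This function is continuous and nonincreasing, and $P(\alpha)\ge p$ because $N\ge(z,\cdot)$. We may assume $P(\beta)<\lambda_i^{-1/2}$.

Let $t\in[\beta,\alpha[$, and let $y$ attain $P(t)$. The element $v$ of least norm in $\partial N(y)-N(y)y\subset y^\perp$ has $|v|\ge\Psi(P(t))$. The derivative of $N$ in the direction $-v/|v|$ is $-|v|$. So the upper right derivative of $P$ is at most $-\Psi(P)$, and

$$\int_p^{P(\beta)}\frac{dt}{\Psi(t)}\ \ge\ \alpha-\arcsin(\gamma\sin\alpha).$$

The right-hand side increases with $\alpha$. For the linear problem in $\mathbf R^2$ condition (R) is an equality, and then so are all these estimates. □

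## 3. SUPREMA ON A FAMILY OF SHRINKING BALLS

In this section (R) is assumed. In the lemmas $x$ is scaled, $s=f(x)\in\,]0,\Delta_0]$ and $g\in\partial f(x)$. We put $e=-g/|g|$ and let $Q$ solve (2.3).

### 3.1. Arbitrary profiles.

For $0<\theta\le\pi/2$ let $C=Q/\sin\theta$ and

$$\Pi(y,\theta)=|y|^2+Q^2-2C\,(y,e),\qquad E_\theta=\{y;\ \Pi(y,\theta)\le0\}.$$

The set $E_\theta$ is the ball with center $Ce$ and radius $C\cos\theta$. Its tangents through the origin have length $Q$.

**Lemma 3.1.** *For all $y\in E_\theta$ one has $f(x+y)\le s-Q(\theta)^2/2$.*

*Proof.* For $0<\alpha<1$ the function $\alpha\psi$ is a profile, and $Q$ depends continuously on $\alpha$. We may therefore assume that (2.2) is strict. By continuity it suffices to treat $\theta<\pi/2$.

We have $C(0+)=\psi(s)<|g|$ and $(y,e)>0$ on $E_\theta$. So for small $\theta$, (2.1) gives

$$f(x+y)\le s-\tfrac12Q^2-(|g|-C)(y,e)<s-\tfrac12Q^2\qquad\text{on } E_\theta .$$

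Suppose that there is a first $\theta<\pi/2$ for which the supremum on $E_\theta$ equals $s-Q^2/2$. Among the points of this supremum choose $y$ of least norm.

We first show that $|y|\le Q$. Otherwise $\beta=Q^2/|y|^2<1$, and $\Pi(\beta y,\theta)=\beta\,\Pi(y,\theta)\le0$. Concavity of $f-\frac12|\cdot|^2$ yields

$$f(x+\beta y)\ge(1-\beta)s+\beta f(x+y)-\tfrac12\beta(1-\beta)|y|^2=s-\tfrac12Q^2 .$$

So $\beta y$ would be a point of the supremum with smaller norm.

The pair $(y,\theta)$ maximizes $f(x+y')+Q(\theta')^2/2$ under the constraints $\Pi(y',\theta')\le0$ and $\theta'\le\theta$. The gradient $\nabla_y\Pi$ does not vanish on $\partial E_\theta$. The multiplier rule for Lipschitz functions [4, Theorem 6.1.1] therefore provides $h\in\partial f(x+y)$ and $\mu\ge0$ with

$$h=\mu\nabla_y\Pi,\qquad QQ'\ge\mu\,\partial_\theta\Pi,\qquad\mu\Pi=0 .$$

By the strict form of (2.2), $|h|>\psi(s-Q^2/2)=Q'$. Hence $\mu>0$, $\Pi=0$ and $|h|=2\mu C\cos\theta$.

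From $\Pi=0$ and $|y|\le Q$ we get $(y,e)\le Q\sin\theta$. Since $C'\ge0$,

$$\partial_\theta\Pi=2QQ'-2C'(y,e)\ge2Q\,(Q'-C'\sin\theta)=2QC\cos\theta .$$

Thus $Q'\ge2\mu C\cos\theta=|h|$, a contradiction. □

**Theorem 3.2.** *Assume (R) and $\lambda_*<\lambda(x)\le\lambda_0$. Let $r$ be the residual of $x$, and let $d$ be any vector with*

$$\|d-A^{-1}r\|_A\le\gamma\|A^{-1}r\|_A,\qquad 0\le\gamma<1. \tag{3.1}$$

*Then a minimizer $x'$ of $\lambda$ on $\operatorname{span}\{x,d\}$ satisfies $\Delta(x')\le\Phi_\gamma(\Delta(x))$.*

*Proof.* Scale $x$ and take $g=r$. With $\varphi=\arccos\gamma$, assumption (3.1) implies $(-d,e)\ge|d|\sin\varphi$. Hence $y=-Q(\varphi)\,d/|d|$ lies in $E_\varphi$. Lemmas 2.1 and 3.1 give

$$\Delta(x')\le\Delta(x+y)\le f(x+y)\le\Phi_\gamma(s).\qquad\square$$

Condition (3.1) holds for $d=B^{-1}r$ under (1.2). It also covers inner iterations.

### 3.2. A constant relaxation parameter.

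For the gap profile the line search can be avoided. Let $k=\sqrt q$ and

$$t(\theta)=\frac{\sin k\theta}{k\sin\theta},\qquad\varepsilon(\theta)=\frac{\tan k\theta}{k\tan\theta}.$$

For $0<\theta<\pi/2$, Lemma A.1 gives $0<\varepsilon<1<t\le2-\varepsilon$. Logarithmic differentiation shows

$$t'=k\cot(k\theta)\,t\,(1-\varepsilon),\qquad \varepsilon'=k\cot(k\theta)\,\varepsilon(1-\varepsilon)-\frac{\tan k\theta}{k}\,(1-q\varepsilon). \tag{3.2}$$

**Lemma 3.3.** *For the gap profile, all $y\in\mathbf R^m$ and all $0<\theta<\pi/2$,*

$$f(x+y)\le s\cos^2k\theta+\frac{|y+tg|^2-t^2|g|^2\cos^2\theta}{2\varepsilon}.$$

*Proof.* Put $G=|g|^2$ and

$$V(\theta)=\max_y\Big(f(x+y)-\frac{|y+tg|^2}{2\varepsilon}\Big).$$

By (2.1), the bound $t-1\le1-\varepsilon$ and $G\ge2qs$,

$$V\le s-\frac G2+\frac{(t-1)^2G}{2(1-\varepsilon)}\le s-\frac{\varepsilon G}2\le(1-q\varepsilon)s . \tag{3.3}$$

The function being maximized is strongly concave, so its maximizer $y$ is unique. The vector $h=(y+tg)/\varepsilon$ belongs to $\partial f(x+y)$, and $f(x+y)=V+\varepsilon|h|^2/2$. By Danskin's theorem $V$ is differentiable, with

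$$V'=-t'(h,g)+\tfrac12\varepsilon'|h|^2 . \tag{3.4}$$

We need two inequalities. First, (2.1) at the point $x+y$ with $v=-y$ gives

$$t(1-\varepsilon)(h,g)\ge s-V-\tfrac12t^2G+\tfrac12\varepsilon(1-\varepsilon)|h|^2 . \tag{3.5}$$

Second,

$$(1-q\varepsilon)|h|^2\ge2qV . \tag{3.6}$$

If $f(x+y)\le s$, this is the inequality $|h|^2\ge2qf(x+y)$, which holds by (2.2) or trivially. If $f(x+y)>s$, then (3.3) gives $\varepsilon|h|^2/2>s-V\ge q\varepsilon s$. Hence $|h|^2>2qs\ge2qV/(1-q\varepsilon)$.

Inserting (3.2), (3.5) and (3.6) in (3.4) yields

$$V'\le-k\cot(k\theta)\big(s-V-\tfrac12t^2G\big)-k\tan(k\theta)\,V .$$

This says that

$$U(\theta)=\frac{kV}{\sin k\theta\,\cos k\theta}-ks\cot k\theta+\frac G2\cot\theta$$

is nonincreasing. By (3.3), $V\le s-G/2+O(\theta^2)$, so that $\limsup_{\theta\to0}U\le0$. Thus $U\le0$, or

$$V\le s\cos^2k\theta-\frac{G\sin k\theta\cos k\theta\cot\theta}{2k}=s\cos^2k\theta-\frac{t^2G\cos^2\theta}{2\varepsilon}.\qquad\square$$

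**Theorem 3.4.** *Under the assumptions of Theorem 3.2 with the gap profile, the iterate $x'=x-\omega d$ with*

$$\omega=\frac{\sin(\sqrt q\,\arccos\gamma)}{\sqrt{q(1-\gamma^2)}} \tag{3.7}$$

*satisfies $\Delta(x')\le\cos^2(\sqrt q\,\arccos\gamma)\,\Delta(x)$.*

*Proof.* For $\gamma>0$ apply Lemma 3.3 with $\theta=\arccos\gamma$ and $y=-\omega d$. Then $t=\omega$ and $|y+tg|\le t|g|\cos\theta$. For $\gamma=0$ take $y=-t(\theta)g$ and let $\theta\to\pi/2$. □

If an iterate falls below $\lambda_*$, it stays there. Indeed, with $\varphi=\arccos\gamma$ we have $\omega(1+\gamma)\le\varphi\cot(\varphi/2)\le2$. Hence $|\omega d-g|\le|g|$, and by (2.1) the step never increases $\lambda$.

## 4. EXTREMAL PROBLEMS FROM MINI-DIMENSIONAL PIECES

An *error chain* consists of nested subspaces $\operatorname{span}\{x_0\}=X_0\subset\dots\subset X_n$, vectors $u_0,\dots,u_n$ of unit $A$-norm, and numbers $\gamma_1,\dots,\gamma_n\in[0,1[$ such that

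$$u_j\perp_AX_j\quad(0\le j\le n),\qquad u_{j-1}-\gamma_ju_j\in X_j\quad(1\le j\le n). \tag{4.1}$$

The basic example is a linear system in $A$. The $u_j$ are the normalized errors of its Galerkin approximations in $X_j$, and the $\gamma_j$ are the error reduction factors. If $\gamma_j=0$, the system is solved and $u_j$ starts a new one.

**Theorem 4.1.** *Let an error chain and a profile be given. Put $s_0=\Delta_0$ and $s_j=\Phi_{\gamma_j}(s_{j-1})$. Then there is a problem (1.1) with the given $A$, with smallest eigenvalue $\lambda_*$ and with $\lambda(x_0)=\lambda_0$, such that (R) holds and, for $0\le j\le n$,*

(a) $M(X_j)\subset A\,(X_j+\operatorname{span}\{u_j\})$,

(b) $\min\{\Delta(x);\ 0\ne x\in X_j\}=s_j$.

By (a), evaluating the nonlinearity on $X_j$ reveals no direction beyond $AX_j$ and the residual of the linear system.

*Proof.* **The curve.** Let $\varphi_j=\arccos\gamma_j$, $e_0=x_0/|x_0|$ and $e_j=(u_{j-1}-\gamma_ju_j)/\sin\varphi_j$. By (4.1), $e_j$ is a unit vector in $X_j$ orthogonal to $X_{j-1}$. So $e_0,\dots,e_n,u_n$ are orthonormal. We write $v\ge0$ if $v$ is a nonnegative combination of these vectors. Backward induction shows $u_j\ge0$ for all $j$.

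Let $Q_j$ solve (2.3) with $s=s_{j-1}$, and put

$$a_0=\lambda_0^{-1/2}e_0,\qquad a_j=a_{j-1}+Q_j(\varphi_j)\,e_j .$$

By (2.4), $|a_j|^2=1/\lambda_*-2s_j$. For $0\le\theta\le\varphi_j$ define

$$\tau_j=\sin(\varphi_j-\theta)\,e_j+\cos(\varphi_j-\theta)\,u_j,\qquad \nu_j=\cos(\varphi_j-\theta)\,e_j-\sin(\varphi_j-\theta)\,u_j,$$

and the planar arc

$$c_j(\theta)=a_{j-1}+Q_j\,\nu_j+Q_j'\,\tau_j .$$

Since $\nu_j'=\tau_j$ and $\tau_j'=-\nu_j$, we have $c_j'=(Q_j''+Q_j)\tau_j$. By Lemma 2.2 the unit tangent is $\tau_j\ge0$, and it turns from $u_{j-1}$ to $u_j$. The arc runs from $a_{j-1}+\psi(s_{j-1})u_{j-1}$ to $a_j+\psi(s_j)u_j$. So the $n$ arcs fit together. We append the segment

$$a_n+\xi u_n,\qquad\psi(s_n)\le\xi\le\sqrt{2s_n},$$

and call the resulting curve $\Gamma$.

All coordinates are nonnegative and nondecreasing along $\Gamma$, and the end point has squared norm $1/\lambda_*$. Each $c\in\Gamma$ with unit tangent $\tau$ has a level $s\in\,]0,\Delta_0]$ such that

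$$\xi:=(c,\tau)\ge\psi(s),\qquad|c|^2=1/\lambda_*-2s+\xi^2 . \tag{4.2}$$

On the $j$-th arc the level is $s_{j-1}-Q_j^2/2$. On the final segment it is $s_n$.

**The problem.** Define

$$N(y)=\max\Big(0,\ \max_{c\in\Gamma}(c,y)\Big).$$

If $N(y)>0$, let $z(y)$ be the first maximizer along $\Gamma$. Otherwise let $z(y)=0$. Then $\min\lambda=\lambda_*$ and $\lambda(x_0)=\lambda_0$.

**Condition (R).** We verify (2.2). Let $0<f(y)\le\Delta_0$. Then $N(y)>0$, and we put $c=z(y)$. Every $z\in\partial N(y)$ is a convex combination of maximizers on $\Gamma$. Hence $z-c\ge0$, $|z|\ge|c|$ and $(z,y)=(c,y)$. It follows that $|y-z|\ge|y-c|$, and it suffices to estimate $|y-c|$. We have

$$2f(y)=|y-c|^2+1/\lambda_*-|c|^2 .$$

If $c$ is the end point of $\Gamma$, then $|y-c|^2=2f(y)\ge\psi(f(y))^2$. Otherwise maximality gives $(y,\tau)\le0$, so that $|y-c|\ge(c-y,\tau)\ge\xi$. By (4.2) this implies $f(y)\ge s$, and therefore

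$$|y-c|^2=2f(y)-2s+\xi^2\ge2f(y)-\big(2s-\psi(s)^2\big)\ge\psi(f(y))^2 .$$

**Properties (a) and (b).** Let $y\in X_j$. Beyond the point $a_j+\psi(s_j)u_j$ all tangents of $\Gamma$ are orthogonal to $X_j$. So the first maximizer does not lie beyond this point. The part of $\Gamma$ up to this point is contained in $X_j+\operatorname{span}\{u_j\}$, which proves (a).

The orthogonal projection of any $c\in\Gamma$ onto $X_j$ lies componentwise between $0$ and $a_j$, and $a_j$ is attained. Hence $N(y)\le|a_j|\,|y|$, with equality for $y=a_j$. This is (b). □

*Remark 4.2.* If $\lambda_0<5\lambda_*$, the seminorm $\max_\Gamma|(c,y)|$ serves as well. Indeed, $|c-c'|^2\le1/\lambda_*-1/\lambda_0<4/\lambda_0$ for $c,c'\in\Gamma$. So only one sign attains the maximum when $\lambda(y)\le\lambda_0$, and the proof of (R) applies to $y$ or $-y$. The proofs of (a) and (b) are unchanged.

*Remark 4.3.* For the gap profile, $M$ can be made Lipschitz continuous at the price of arbitrarily small changes in $q$, $\lambda_*$, $\lambda_0$ and the $s_j$. Let

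$$N_\delta(y)^2=\min_v\big(N(v)^2+|y-v|^2/\delta\big).$$

The gradient $M_\delta$ of $N_\delta^2/2$ is Lipschitz continuous. By duality, $M_\delta(y)$ is the unique $w=\sum t_ic^{(i)}$, with $t_i\ge0$ and $c^{(i)}\in\Gamma$, that maximizes

$$(y,w)-\tfrac12\Big(\sum t_i\Big)^2-\tfrac\delta2|w|^2 .$$

For $y\in X_j$, moving all later points $c^{(i)}$ back to $a_j+\psi(s_j)u_j$ preserves $(y,w)$ and does not increase $|w|$. So (a) persists.

For the gap profile, (R) reads $|r|^2/|x|^2\ge q(\lambda/\lambda_*-1)$, and the proof above gives this wherever $N>0$. If $N_\delta(y)>0$, then after rescaling $y=v+\delta z$ with $N(v)=1$ and $z=M_\delta(y)\in\partial N(v)$. The Rayleigh quotient of $y$ for $N_\delta$ is

$$\delta+\frac{\lambda(v)+\delta}{1+\delta|z|^2}\le\lambda(v)+\delta .$$

Its relative residual is that of $v$ divided by $1+\delta|z|^2\le1+\delta/\lambda_*$. Hence (R) holds with $\lambda_*+\delta$ and $q/(1+\delta/\lambda_*)^2$. Finally, $N_\delta\to N$ uniformly on the unit sphere as $\delta\to0$.

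## 5. OPTIMAL CONVERGENCE OF PRECONDITIONED EIGENSOLVERS

We call preconditioners *compatible* with an error chain if

$$B_j^{-1}A\,(X_{j-1}+\operatorname{span}\{u_{j-1}\})\subset X_j,\qquad1\le j\le n. \tag{5.1}$$

For the problem of Theorem 4.1, property (a) and induction then show that the spaces (1.4) satisfy $Y_j\subset X_j$. By (b),

$$\Delta(x)\ge\Phi_{\gamma_n}\circ\dots\circ\Phi_{\gamma_1}(\Delta_0)\qquad\text{for all } 0\neq x\in Y_n . \tag{5.2}$$

### 5.1. Variable preconditioners.

**Theorem 5.1.** *Let a profile and $\gamma\in[0,1[$ be given.*

(a) *Assume (R), $\lambda(x_0)\le\lambda_0$, and (1.2) for $B_1,\dots,B_n$. Then PSD yields $\Delta(x_n)\le\Phi_\gamma^n(\Delta_0)$. For the gap profile, the same holds for (1.3) with the parameter (3.7).*

(b) *For every $A$ of order $m\ge n+2$ there are a problem satisfying (R), a vector $x_0$ with $\lambda(x_0)=\lambda_0$, and preconditioners satisfying (1.2), such that every preconditioned eigensolver has $\Delta(x_n)\ge\Phi_\gamma^n(\Delta_0)$.*

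*Proof.* Part (a) follows from Theorems 3.2 and 3.4, since $\Phi_\gamma$ is nondecreasing and neither method increases $\lambda$.

For (b) choose orthonormal vectors $e_0,\dots,e_n,u_n$. Put $x_0=e_0$, $X_j=\operatorname{span}\{e_0,\dots,e_j\}$ and $u_{j-1}=\sqrt{1-\gamma^2}\,e_j+\gamma u_j$. This is an error chain with all $\gamma_j=\gamma$.

Let $H_j$ act on $\operatorname{span}\{e_j,u_j\}$ as the reflection exchanging $u_{j-1}$ and $u_j$, and as zero on the orthogonal complement. Then $B_j^{-1}=I-\gamma H_j$ is symmetric positive definite and satisfies (1.2). It is the identity on $X_{j-1}$, and it maps $u_{j-1}$ to $u_{j-1}-\gamma u_j\in X_j$. So (5.1) holds, and (5.2) gives the assertion. □

For the Temple profile, the optimal bound (2.6) depends only on $\lambda_i$, $\lambda_{i+1}$, $\gamma$ and $\lambda$, as does the bound in [15]. As an example take $\lambda_i/\lambda_{i+1}=3/4$ and $\gamma=1/2$, and let $\lambda\to\lambda_i$. The worst-case factors per step are as follows.

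| Method and problem class | Factor |
|---|---|
| PINVIT, linear or nonlinear (Theorem 2.3) | $(7/8)^2\approx0.766$ |
| PSD and the best possible solver, nonlinear | $\cos^2(\pi/6)=0.75$ |
| PSD, linear with unbounded spectrum [17] | $(11/13)^2\approx0.716$ |

So the linear estimate for PINVIT follows from convexity and Temple's inequality alone, whereas the linear estimate for PSD does not.

### 5.2. A fixed preconditioner.

From now on $B_j=B$, and $\psi$ is the gap profile. By (2.5) and Lemma A.1,

$$\gamma^{2q}\,s\le\Phi_\gamma(s)\le e^{-q\arccos^2\gamma}\,s . \tag{5.3}$$

The first result applies to any given discretization and preconditioner.

**Theorem 5.2.** *Let $A$ and $B$ be symmetric positive definite. Let $x_0$ be an eigenvector of $B^{-1}A$, and let $0\ne u\perp_Ax_0$. Suppose that $n$ steps of the preconditioned conjugate gradient method for the system with solution $u$, started at zero, leave the relative $A$-norm error $\rho_n>0$. Then there is a problem (1.1) satisfying (R), with $\lambda(x_0)=\lambda_0$, on which every eigensolver preconditioned by $B$ has*

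$$\Delta(x_n)\ge\rho_n^{2q}\,\Delta(x_0).$$

*Proof.* Let $T=B^{-1}A$ and $X_j=\operatorname{span}\{x_0,Tu,\dots,T^ju\}$. The vectors $T^iu$ are $A$-orthogonal to $x_0$. Hence the normalized conjugate gradient errors $u_j$ satisfy (4.1), with $\gamma_1\cdots\gamma_n=\rho_n$.

Since $X_j+\operatorname{span}\{u_j\}=X_j+\operatorname{span}\{u\}$, condition (5.1) holds. Moreover $\gamma_j<1$, because $Tu_{j-1}\in X_j$ is not $A$-orthogonal to $u_{j-1}$. Now apply (5.2) and (5.3). □

The conjugate gradient method can converge superlinearly, and then $\rho_n$ underestimates the difficulty. A matching lower bound comes from a succession of linear systems.

For compact $\Sigma\subset\,]0,\infty[$, let $n_\Sigma$ be the least degree of a polynomial $p$ with $p(0)=1$ and $\max_\Sigma|p|\le1/2$. Let $n(\eta)$ be the least number of steps in which some preconditioned eigensolver guarantees $\Delta(x_n)\le\eta\Delta_0$. The guarantee must hold in every dimension, for all problems satisfying (R), all $x_0$ with $\lambda(x_0)\le\lambda_0$, and all $B$ for which the spectrum of $B^{-1}A$ lies in $\Sigma$.

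**Theorem 5.3.** *For $0<q\le1/2$ and $0<\eta<1$,*

$$n_\Sigma\left\lfloor\frac{\log(1/\eta)}{5q}\right\rfloor\ \le\ n(\eta)\ \le\ n_\Sigma\left\lceil\frac{\log(1/\eta)}{q}\right\rceil .$$

*The upper bound holds for all $0<q<1$.*

*Proof.* For the upper bound, compute $d$ by $n_\Sigma$ conjugate gradient steps for $Ad=r$. Then (3.1) holds with $\gamma=1/2$. By Theorem 3.2 and (5.3), minimization over $\operatorname{span}\{x,d\}$ multiplies a positive error $\Delta$ by at most $e^{-q\pi^2/9}\le e^{-q}$.

For the lower bound, let $p$ range over the polynomials of degree less than $n_\Sigma$ with $p(0)=1$. Let $\sigma$ range over the probability measures on $\Sigma$. The minimax theorem gives

$$\max_\sigma\min_p\int p^2\,d\sigma=\min_p\max_\Sigma p^2>\frac14,$$

cf. [6]. Only finitely many moments of $\sigma$ enter, so $\sigma$ can be taken finitely supported. Thus there are a diagonal matrix $T_0$ with entries in $\Sigma$ and a unit vector $u$ such that $|p(T_0)u|>1/2$ for all these $p$.

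Let $\ell=\lfloor\log(1/\eta)/(5q)\rfloor$, and assume $\ell\ge1$. Take $A=I$. Let $B^{-1}$ be block diagonal, with one $1\times1$ block from $\Sigma$ and $\ell+1$ copies of $T_0$. The vector $x_0$ spans the $1\times1$ block, and $u^{(i)}$ denotes the vector $u$ placed in the $i$-th copy.

We build an error chain with $u_0=u^{(1)}$ in $\ell$ cycles of $n_\Sigma$ steps. The first $n_\Sigma-1$ steps of cycle $i$ are the conjugate gradient steps for the solution $u^{(i)}$, as in Theorem 5.2. Their factors $\gamma_j$ have a product greater than $1/2$. The last step adds the whole $i$-th copy to $X_j$, and it sets $\gamma_j=0$ and $u_j=u^{(i+1)}$. Completed copies are invariant under $B^{-1}$. Therefore (4.1) and (5.1) hold throughout.

By (2.5), (5.3) and Lemma A.1(b), each cycle contributes to (5.2) a factor of at least

$$4^{-q}\cos^2\frac{\pi\sqrt q}2\ \ge\ \Big(\frac14\cos^4\frac{\pi}{2\sqrt2}\Big)^{q}\ >\ e^{-5q}.$$

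Here we used $2q\le1$ and $\cos(\pi/(2\sqrt2))>0.44$. After $\ell n_\Sigma$ steps every eigensolver therefore still has $\Delta>e^{-5q\ell}\Delta_0\ge\eta\Delta_0$. □

## 6. CONCLUSION

For convex homogeneous eigenvalue problems satisfying (R), an error reduction $\gamma$ in a linear solve is worth exactly the eigenvalue reduction $\Phi_\gamma$ in the worst case. With variable preconditioners this determines the optimal convergence of all subspace methods (1.4), and steepest descent is optimal for every profile.

With a fixed preconditioner and a relative gap $q\le1/2$, the eigenvalue problem costs of the order of $q^{-1}\log(1/\eta)$ rough linear solves, whatever the spectral set of the preconditioner. In the worst case, reusing information from one solve in the next gains at most a constant factor. The exact value of that factor remains open.

## APPENDIX A. TRIGONOMETRIC INEQUALITIES

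**Lemma A.1.** (a) *For $0<k<1$ and $0<\theta<\pi/2$, the functions of Section 3.2 satisfy $0<\varepsilon<1<t\le2-\varepsilon$.*

(b) *For $0<k\le1$ and $0\le\theta\le\pi/2$ one has $(\cos\theta)^{k^2}\le\cos k\theta\le e^{-k^2\theta^2/2}$.*

*Proof.* (a) The bounds $\varepsilon<1<t$ follow from the convexity of the tangent and the concavity of the sine. The inequality $t+\varepsilon\le2$ is $D(k\theta)\le0$ for

$$D(v)=\sin v+\cos\theta\tan v-\frac{2v\sin\theta}{\theta}.$$

We have $D(0)=D(\theta)=0$, and $D'(0)<0$ because $\theta<2\tan(\theta/2)$. The second derivative

$$D''(v)=\sin v\,\Big(\frac{2\cos\theta}{\cos^3v}-1\Big)$$

changes sign at most once, from negative to positive. So $D\le0$ on the initial concave part. On the remaining convex part $D\le0$ as well, since this holds at both end points.

(b) The Taylor series of $-\log\cos\theta$ contains only even powers, has positive coefficients and begins with $\theta^2/2$. Hence $-\theta^{-2}\log\cos\theta$ is increasing and at least $1/2$. □

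## REFERENCES

[1] H. Abbaszadehpeivasti, E. de Klerk, and M. Zamani. Conditions for linear convergence of the gradient method for non-convex optimization. arXiv:2204.00647, 2022.

[2] G. Auchmuty. Unconstrained variational principles for eigenvalues of real symmetric matrices. *SIAM J. Math. Anal.*, 20:1186–1207, 1989.

[3] D.W. Boyd. The power method for $\ell^p$ norms. *Linear Algebra Appl.*, 9:95–101, 1974.

[4] F.H. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, New York, 1983.

[5] Exact worst-case rates for (proximal) gradient descent under a Polyak–Łojasiewicz inequality. Preprint, arXiv:2612.26582, 2026.

[6] A. Greenbaum. Comparison of splittings used with the conjugate gradient algorithm. *Numer. Math.*, 33:181–193, 1979.

[7] M. Hein and T. Bühler. An inverse power method for nonlinear eigenproblems with applications in 1-spectral clustering and sparse PCA. In *Advances in Neural Information Processing Systems 23*, 2010.

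[8] M. Journée, Yu. Nesterov, P. Richtárik, and R. Sepulchre. Generalized power method for sparse principal component analysis. *J. Mach. Learn. Res.*, 11:517–553, 2010.

[9] E. de Klerk, F. Glineur, and A.B. Taylor. On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions. *Optim. Lett.*, 11:1185–1199, 2017.

[10] A.V. Knyazev. Preconditioned eigensolvers—an oxymoron? *Electron. Trans. Numer. Anal.*, 7:104–123, 1998.

[11] A.V. Knyazev and I. Lashuk. Steepest descent and conjugate gradient methods with variable preconditioning. *SIAM J. Matrix Anal. Appl.*, 29:1267–1280, 2007.

[12] A.V. Knyazev and K. Neymeyr. Gradient flow approach to geometric convergence analysis of preconditioned eigensolvers. *SIAM J. Matrix Anal. Appl.*, 31:621–628, 2009.

[13] S. Masiha, N. Kiyavash, and P. Thiran. Sharp first-order lower bounds under $\alpha$-Polyak–Łojasiewicz conditions. arXiv:2606.28278, 2026.

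[14] A.S. Nemirovsky and D.B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, New York, 1983.

[15] K. Neymeyr. A geometric theory for preconditioned inverse iteration. I: Extrema of the Rayleigh quotient. *Linear Algebra Appl.*, 322:61–85, 2001.

[16] K. Neymeyr. A geometric theory for preconditioned inverse iteration. II: Convergence estimates. *Linear Algebra Appl.*, 322:87–104, 2001.

[17] K. Neymeyr. A geometric convergence theory for the preconditioned steepest descent iteration. *SIAM J. Numer. Anal.*, 50:3188–3207, 2012.

[18] B.T. Polyak. Gradient methods for the minimisation of functionals. *USSR Comput. Math. Math. Phys.*, 3:864–878, 1963.

[19] N. Shao, W. Chen, and Z. Bai. EPIC: a provable accelerated eigensolver based on preconditioning and implicit convexity. *SIAM J. Matrix Anal. Appl.*, 46:45–73, 2025.

[20] P. Yue, C. Fang, and Z. Lin. On the lower bound of minimizing Polyak–Łojasiewicz functions. arXiv:2212.13551, 2022.
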